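# Stability and Gaussianity of the Fixed Points of Vector Approximate Message Passing under Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** State evolution describes a fixed number of iterations of vector approximate message passing (VAMP). It does not directly describe the fixed points of a given instance. We study these fixed points for mismatched generalized linear models with rotationally invariant matrices, without assuming convexity or replica symmetry. First, we consider all states at which the Gaussian part is positive definite and the derivatives are bounded. Wherever the empirical de Almeida–Thouless index $r$ exceeds one by a fixed margin, a positive fraction of the eigenvalues of the Jacobian lie near $\sqrt r$. No fixed stable linear filtering of the messages, damping included, stabilizes such a fixed point. Where $r$ stays below one, only a vanishing fraction of the eigenvalues can be unstable. Second, for smooth denoisers and nondegenerate messages, we bound the non-Gaussianity of every fixed point by two angles between its messages. A fixed point therefore has asymptotically Gaussian, replica symmetric statistics if and only if its two messages, with the signal removed, are asymptotically orthogonal. Both results rest on one determinant inequality.

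## I. Introduction

Vector approximate message passing (VAMP) [1]–[3] estimates a signal from generalized linear measurements. Its analysis by state evolution (SE) lets the dimension $N$ grow while the number of iterations stays fixed. In practice the algorithm is damped and run on one instance until it stops. The resulting fixed point depends on the matrix in a way that SE does not control, and a mismatched model may have many such points.

Takahashi and Kabashima [4] studied the mismatched case under the assumption that the messages are Gaussian. They identified the fixed points of SE with the replica symmetric (RS) solutions. They also found that an independent random perturbation grows exactly when the de Almeida–Thouless (AT) condition [5] fails, and concluded that replica symmetry breaking limits VAMP. This leaves two questions about actual fixed points.

The first is whether the AT condition governs their stability. The Jacobian is non-normal, and its factors are dependent. Mean-square growth over finitely many steps gives no lower bound on its eigenvalues: twice a shift matrix shows such growth and is nilpotent. The second question is which fixed points satisfy the Gaussian assumption.

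We answer both questions simultaneously for all fixed points that satisfy the regularity conditions of section IV.

1. Each state has an empirical AT index $r$. If $r>1$, the bulk of the spectrum of the Jacobian has radius exactly $\sqrt r$ and reaches the real point $\sqrt r$. Damping the messages cannot remove this instability (Theorem 1).
2. For smooth denoisers and nondegenerate messages, every limit of fixed points satisfies
$$\mathrm{KL}(\pi\|\pi_{\rm G})+c\,(r-1)_+^3\le-\tfrac12\log(1-\rho_x^2)-\tfrac\delta2\log(1-\rho_z^2).$$
Here $\pi$ is the law of the messages, $\pi_{\rm G}$ is the Gaussian law assumed in [4], $\delta$ is the measurement ratio, and $\rho_x,\rho_z$ are two cosines (Theorem 2).
3. In the same setting, fixed points whose parameters are near a strictly AT-stable RS solution are asymptotically RS. Near a strictly unstable solution there are none (Theorem 3).

We do not prove that VAMP converges when $r<1$, since $o(N)$ eigenvalues remain uncontrolled. Nor do we exclude convergence to a distant, non-RS fixed point whose own index is at most one.

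Sections II and III give the model and the algorithm. Section IV states the results, section V gives two examples, and section VI concludes. The proofs are in the appendices.

### A. Additional related works

The link between message passing and the AT line goes back to [6]. Bolthausen [7] proved it for the Sherrington–Kirkpatrick (SK) model, with $N\to\infty$ taken first. Dynamical calculations for invariant ensembles appear in [8]. VAMP has been used to analyze convex problems [9], matched models at high temperature [10], and non-convex M-estimators [11].

The closest rigorous results on Jacobians concern Gaussian couplings. Local stability of one Bayes-optimal fixed point is proved in [12]. The plain Thouless–Anderson–Palmer (TAP) iteration, which is a different algorithm, is shown in [13] to be unstable even in part of the AT-stable region. To our knowledge, the AT criterion has not been proved for the eigenvalues at arbitrary matrix-dependent fixed points.

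Several of our ingredients have precedents. Lemma 1 is a uniform form of rectangular asymptotic freeness [14]. The spectral radius of a product of two centered free operators is computed in [15], but that result does not locate the eigenvalues of finite matrices. The two branches of the determinant in Lemma 2 are familiar from Plefka's work on the SK model [16]. Our use of the change of branch, together with subharmonicity, to force unstable eigenvalues appears to be new. The proof of Theorem 2 is a volume version of the first-moment counts of TAP solutions [17]–[19]. Deducing Gaussianity from an entropy inequality follows an idea used for random regular graphs in [20].

## II. Setup

Let $A=USV^\top\in\mathbb R^{M\times N}$, where $U$ and $V$ are independent Haar orthogonal matrices and $S$ is deterministic. An independent random $S$ can be conditioned on. The ratio $M/N$ converges to a number in $(0,\infty)$, and we write $\delta$ for both the ratio and its limit.

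The signal $x_0$ is independent of $A$. The data $y\in\mathbb R^M$ are generated from $z_0=Ax_0$ and independent randomness. Random labels correspond to $x_0=0$.

Inference uses a postulated prior $p_{x_0}$, a postulated channel $p_{y|z}$ and an inverse temperature $\beta$. They need not be related to the actual model. The denoiser $g(h,\hat Q)$ is the mean of the scalar law proportional to
$$p(v)^\beta\exp\{\beta(hv-\hat Qv^2/2)\},$$
where $p=p_{x_0}$ at an $x$ coordinate and $p=p_{y|z}(y_\mu|\cdot)$ at the $z$ coordinate $\mu$. Its derivative $g'=\partial_hg$ is nonnegative. Apart from the regularity stated below, this is the only property we use.

We stack the $x$ and $z$ coordinates in $\mathbb R^n$, with $n=N+M$. The two blocks $s\in\{x,z\}$ have sizes $n_s$ and projections $P_s$. A pair $t=(t_x,t_z)$ is identified with the matrix $t_xP_x+t_zP_z$. We put
$$\langle Y\rangle=\big(n_s^{-1}\operatorname{Tr}P_sY\big)_{s=x,z},\qquad [t,t']=t_xt'_x+\delta\,t_zt'_z,\qquad O=\operatorname{diag}(V,U).$$
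A matrix is *centered* if $\langle Y\rangle=0$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

## III. Vector approximate message passing

A *state* is $\sigma=(h_1,\sqrt N\hat Q_1)\in\mathbb R^{n+2}$. One iteration of Algorithm 1 of [4] is the map $T=T_{\rm G}\circ T_{\rm F}$. The factorized part $T_{\rm F}$ computes
$$\chi_1=\langle\operatorname{diag}g'(h_1,\hat Q_1)\rangle,\qquad h_2=\chi_1^{-1}g(h_1,\hat Q_1)-h_1,\qquad \hat Q_2=\chi_1^{-1}-\hat Q_1. \tag{1}$$
The Gaussian part $T_{\rm G}$ computes
$$\chi_2=\langle\Gamma\rangle,\qquad h_1^+=\chi_2^{-1}\Gamma h_2-h_2,\qquad \hat Q_1^+=\chi_2^{-1}-\hat Q_2, \tag{2}$$
where
$$\Gamma=\begin{pmatrix}I\\A\end{pmatrix}K^{-1}\begin{pmatrix}I&A^\top\end{pmatrix},\qquad K=\hat Q_{2x}I+\hat Q_{2z}A^\top A.$$

To each state we attach the centered symmetric matrices
$$F=\chi_1^{-1}\operatorname{diag}g'-I,\qquad G=\chi_2^{-1/2}\Gamma\chi_2^{-1/2}-I. \tag{3}$$
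Pad them with two zero rows and columns. The Jacobians $DT_{\rm F}$ and $DT_{\rm G}$ then differ from $F$ and $\chi_2^{-1/2}G\chi_2^{1/2}$ by matrices of rank at most four, which come from the scalar variables.

A state is *$L$-regular* if the following hold:

- both parts are continuously differentiable there, $\chi_1>0$, and $K\succ0$;
- $\|F\|$, $\|G\|$, $\|\chi_2\|$, $\|\chi_2^{-1}\|$, $\|DT_{\rm F}\|$ and $\|DT_{\rm G}\|$ are at most $L$.

At such a state, $F,G\succeq-I$.

We also consider *filtered VAMP*. For each of the messages $h_{ks},\hat Q_{ks}$, the newly computed value $o^t$ is replaced by
$$\tilde o^t=\sum_{j=1}^pa_j\tilde o^{t-j}+\sum_{j=0}^pb_jo^{t-j}.$$
The coefficients may differ between the eight messages but do not depend on $N$. We require $1-\sum_ja_jw^j\ne0$ for $|w|\le1$. We also require the transfer function
$$\tau(w)=\frac{\sum_jb_jw^j}{1-\sum_ja_jw^j}$$
to satisfy $\tau(1)=1$, so that the fixed points are those of VAMP. This class includes damping and momentum applied to the messages. It does not include damping the estimate $g$ alone.

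## IV. Analysis

### A. The AT index of a state

For a centered symmetric $Y$, let $B_Y$ be the $2\times2$ matrix defined by $B_Yt=\langle YtY\rangle$. Its entries are nonnegative, and it is self-adjoint for $[\cdot,\cdot]$. The *AT index* is
$$r=\text{the largest eigenvalue of }B_GB_F. \tag{4}$$

At a fixed point, $\chi_1=\chi_2=\chi$. Let $\lambda_i$ be the eigenvalues of $A^\top A$, and set
$$\zeta_j=\frac1N\sum_i\frac{\lambda_i^j}{(\hat Q_{2x}+\lambda_i\hat Q_{2z})^2},\qquad \chi^{(2)}=\langle(\operatorname{diag}g')^2\rangle.$$
Then
$$B_F=\operatorname{diag}\Big(\frac{\chi_s^{(2)}}{\chi_s^2}-1\Big),\qquad 
B_G=\begin{pmatrix}\zeta_0/\chi_x^2-1&\zeta_1/(\chi_x\chi_z)\\ \zeta_1/(\delta\chi_x\chi_z)&\zeta_2/(\delta\chi_z^2)-1\end{pmatrix}.$$
Thus $B_GB_F$ is similar to the empirical version of the matrix in [4, App. D], with a factor $1/\delta$ restored in its last entry. The instability criterion of that appendix is $r>1$.

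### B. Microscopic instability

**Theorem 1.** Fix $L,\varepsilon>0$ and a choice of filters. There is $c>0$ such that, for all large $N$, with probability at least $1-e^{-N}$, the following hold simultaneously for all data $y$, all denoisers and all $L$-regular states $\sigma$.

(a) At most $\varepsilon N$ eigenvalues of $DT(\sigma)$ have modulus greater than $\sqrt r+\varepsilon$.

(b) If $r\ge1+\varepsilon$, at least $cN$ eigenvalues of $DT(\sigma)$ lie within distance $\varepsilon$ of $\sqrt r$.

(c) If $r\ge1+\varepsilon$ and $\sigma$ is a fixed point, the linearization of filtered VAMP at $\sigma$ has at least $cN$ eigenvalues of modulus at least $1+c$.

The state may depend on $A$ in any way. The theorem therefore also constrains runs of unlimited length.

**Corollary 1.** Fix $L,\varepsilon>0$. For large $N$, the following holds with probability at least $1-e^{-N}$. For Lebesgue-almost every pair of a damping factor $a\in(0,1]$ and an initial state, the iteration $\sigma\mapsto(1-a)\sigma+aT(\sigma)$, run in the open set where $T$ is $C^1$, does not converge to an $L$-regular fixed point with $r\ge1+\varepsilon$.

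The mechanism is as follows. Since $F$ and $G$ are centered, $N^{-1}\log|\det(I-w\,DT)|$ tends to zero near $w=0$. Without extensively many unstable eigenvalues, its limit would be harmonic in the unit disc, and hence zero there. We show that it is strictly negative near $w=1$ when $r>1$. This step uses the positivity of the variances, through $F,G\succeq-I$.

### C. Gaussianity of fixed points

Put $w_0=(x_0,z_0)$. For $k=1,2$ and $s=x,z$, decompose
$$h_{ks}=\hat m_{ks}w_{0s}+\sqrt{\hat\chi_{ks}}\,\xi_{ks},\qquad \xi_{ks}\perp w_{0s},\qquad\|\xi_{ks}\|^2=n_s,$$
with $\hat m_{ks}=0$ if $w_{0s}=0$. The twelve macroscopic parameters and the two cosines are
$$\theta=(\hat Q_{ks},\hat m_{ks},\hat\chi_{ks}),\qquad \rho_s=\xi_{1s}^\top\xi_{2s}/n_s.$$

We arrange the entries into *sites*, each with a label $\ell$ and a field $\xi$.

- An $x$ coordinate $i$ has label $x_{0i}$ and field $\xi_{1x,i}$.
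- A $z$ coordinate $\mu$ has label $(z_{0\mu},y_\mu)$ and field $\xi_{1z,\mu}$.
- A spectral site $i\le\max(N,M)$ has label $(S_{ii},(V^\top x_0)_i)$ and field $((V^\top\xi_{2x})_i,(U^\top\xi_{2z})_i)$. Entries that do not exist are omitted.

The label also records the type of the site. Let $\pi_N$ give mass $1/N$ to the pair $(\ell,\xi)$ of each site.

*Assumption for Theorems 2 and 3.*

1. The eigenvalues of $A^\top A$ lie in a fixed compact set $\Lambda$.
2. For $\hat Q_1$ in an open set $\mathcal Q$, the functions $g,g'$ are continuous in $(h,\hat Q_1,y)$. Locally uniformly in $\hat Q_1$, the derivatives $g',g''$ are bounded, and $g,\partial_{\hat Q}g,\partial_{\hat Q}g'$ are $O(1+|h|+|y|)$.
3. Almost surely, the empirical measure of the labels converges to a deterministic limit, weakly and with second moments.

Let $\pi_{\rm G}$ be this limit, equipped with independent standard Gaussian fields. The Gaussian assumption of [4] corresponds to $\pi_N\to\pi_{\rm G}$.

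We call $\theta$ *admissible* if $\hat Q_1\in\mathcal Q$, $\hat Q_1+\hat Q_2>0$, $\hat Q_{2x}+\lambda\hat Q_{2z}>0$ on $\Lambda$, and all $\hat\chi_{ks}>0$. A *limit point* $(\theta,\rho,r,\pi)$ is a subsequential limit, with $\theta$ admissible, along any states satisfying
$$\|T(\sigma_N)-\sigma_N\|=o(\sqrt N). \tag{5}$$
Here $\pi$ is a weak limit. Exact fixed points satisfy (5), however they were found. Once $\theta$ converges to an admissible value, the other three quantities converge along a further subsequence.

**Theorem 2.** Under the assumption, almost surely every limit point satisfies
$$\mathrm{KL}(\pi\|\pi_{\rm G})+c\,(r-1)_+^3\le\mathcal I(\rho):=-\tfrac12\log(1-\rho_x^2)-\tfrac\delta2\log(1-\rho_z^2). \tag{6}$$
Here $\mathrm{KL}(\pi\|\pi_{\rm G})=\int\log(d\pi/d\pi_{\rm G})\,d\pi$, and $c>0$ can be chosen locally uniformly in $\theta$.

### D. Fixed points and RS solutions

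Freezing the scalars in (1) and (2) gives the maps
$$\mathcal F_\theta(h)=(\hat Q_1+\hat Q_2)g(h,\hat Q_1)-h,\qquad \mathcal G_\theta(k)=(\hat Q_1+\hat Q_2)O^\top\Gamma O\,k-k.$$
Both act site by site, and neither depends on $O$. The *output* of a coordinate site is
$$v(\ell,\xi)=\hat\chi_2^{-1/2}\big\{\mathcal F_\theta(\hat m_1w_0+\hat\chi_1^{1/2}\xi)-\hat m_2w_0\big\}.$$
At a spectral site we use $\mathcal G_\theta$, replace $w_0$ by $O^\top w_0$, and exchange the indices 1 and 2.

An admissible $\theta$ is an *RS solution* if the $\pi_{\rm G}$-averages of
$$\partial v_s/\partial\xi_s,\qquad w_{0s}v_s,\qquad v_s^2-1 \tag{7}$$
vanish for $s=x,z$, separately over the coordinate sites and the spectral sites that have an $s$ component. For the product priors and channels of [4], Gaussian integration by parts turns these twelve conditions into the SE fixed-point equations derived there. Let $r(\theta)$ be the index computed from $\pi_{\rm G}$.

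**Theorem 3.** Under the assumption, the following hold almost surely.

(a) A limit point has $\pi=\pi_{\rm G}$ if and only if $\rho_x=\rho_z=0$. In that case $\theta$ is an RS solution and $r(\theta)\le1$.

(b) If $\bar\theta$ is an RS solution with $r(\bar\theta)<1$, there is a deterministic neighborhood of $(\bar\theta,0)$ such that every limit point with $(\theta,\rho)$ in it has $\rho=0$.

(c) If $\bar\theta$ is an RS solution with $r(\bar\theta)>1$, there is a deterministic neighborhood of $(\bar\theta,0)$ that contains the pair $(\theta,\rho)$ of no limit point.

Part (a) reduces the Gaussian assumption at a fixed point to two scalar equations. Part (c) implies that VAMP takes steps of order at least $\sqrt N$ whenever $(\theta,\rho)$ is close to a strictly unstable RS solution, regardless of the iteration number.

## V. Examples

### A. Random classification

The convergence experiment of [4] uses random labels $y_\mu=\pm1$, an Ising prior and a step-function channel. Then $x_0=0$, and
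$$g_x=\tanh h,\qquad g_z=y\hat Q^{-1/2}m(yh\hat Q^{-1/2}),\qquad m(u)=u+\Phi'(u)/\Phi(u),$$
where $\Phi$ is the Gaussian distribution function. Since $m'$ and $m''$ are bounded, the smoothness assumption holds for $\hat Q_{1z}>0$.

Here $\rho_s$ is the cosine between $h_{1s}$ and $h_{2s}$, so both $\rho$ and $r$ can be computed from a run. For Gaussian matrices the RS solution is numerically found to become unstable at $\delta\simeq1.015$ [21]. We neither use nor certify this value.

### B. An exact fixed point with $r>1$

Let $A$ have independent $\mathcal N(0,1/N)$ entries, let $x_0$ be standard Gaussian, and let $y_\mu=\min(|z_{0\mu}|,b)$. Postulate a standard Gaussian prior and the unclipped channel $y=|z|$, with $\beta=1$. Then $g_x=h/(1+\hat Q)$ and $g_z=y\tanh(yh)$.

Take $h_1=0$ and $\hat Q_{2x}=1$. With probability tending to one, a unique $\hat Q_{2z}>0$ solves
$$\sum_i\frac{\lambda_i}{1+\lambda_i\hat Q_{2z}}=\|y\|^2.$$
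Setting $\hat Q_1=\chi_2^{-1}-\hat Q_2$ gives an exact fixed point, which is $L$-regular for some $L=L(b,\delta)$.

We have $(B_F)_{xx}=0$. As $N\to\infty$ and then $b\to\infty$, we get $(B_F)_{zz}\to2$ and $(B_G)_{zz}\to\delta$, so $r\to2\delta$. For $\delta>1/2$ and large $b$, Theorem 1 gives extensively many unstable directions under any fixed filtering. Theorems 2 and 3 do not apply to this point, because $\hat\chi=0$.

## VI. Summary and conclusion

At every regular fixed point of VAMP with $r$ bounded away from one, the empirical AT index decides whether the number of unstable directions is extensive. Filtering the messages does not remove an instability with $r>1$. For smooth denoisers and nondegenerate messages, two angles decide whether a fixed point is RS. It remains open to describe the finite-rank part of the stability problem uniformly, and to determine which non-Gaussian laws allowed by (6) occur.

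## Appendix A. Uniform trace estimates

Let $\mathcal A$ be the algebra of complex diagonal $n\times n$ matrices. Let $\mathcal B_0$ consist of the matrices whose off-diagonal entries join only the $i$th $x$ coordinate to the $i$th $z$ coordinate. Put $\mathcal B=O\mathcal B_0O^\top$. Both algebras have dimension at most $2n$, are closed under transposition, and contain $P_x,P_z$. At every state, $F\in\mathcal A$ and $G\in\mathcal B$.

A *word* is a product $Y_1\cdots Y_k$ of centered matrices of norm at most one, taken alternately from $\mathcal A$ and $\mathcal B$.

**Lemma 1.** There are sets $\Omega_N$, with $\mathbb P(O\in\Omega_N)\ge1-e^{-N}$ for large $N$, such that for every $k\ge1$,
$$\sup_{O\in\Omega_N}\ \sup_{\text{words}}\|\langle Y_1\cdots Y_k\rangle\|\to0.$$

*Proof.* Changing the sign of a column of $O$ does not change $\mathcal B$. We may therefore take $O$ to be Haar on $SO(N)\times SO(M)$. On this group, a function that is $l$-Lipschitz in Frobenius norm deviates from its mean by $\varepsilon$ with probability at most $2\exp(-cN\varepsilon^2/l^2)$ [22, Ch. 5].

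Fix the letters in $\mathcal A$ and $\mathcal B_0$. Then $\langle Y_1\cdots Y_k\rangle_s$ has Lipschitz constant $C_k/\sqrt N$, so the deviation probability is at most $C\exp(-c_k\varepsilon^2N^2)$. The letters have an $\varepsilon$-net in operator norm of size $\exp(C_{k,\varepsilon}N)$. It thus suffices to show that the means tend to zero uniformly. We use induction on $k$, the case $k=1$ being trivial.

If $k\ge3$ is odd, cyclicity gives
$$\operatorname{Tr}P_sY_1\cdots Y_k=\operatorname{Tr}(Y_kP_sY_1)Y_2\cdots Y_{k-1}.$$
Splitting $Y_kP_sY_1$ into its block average and a centered matrix reduces this to shorter words.

If $k$ is even, transpose if necessary so that $Y_k\in\mathcal B$. For $i<j$ in block $s$, put $R=e_ie_j^\top-e_je_i^\top$. The substitution $O\mapsto e^{tR}O$ preserves the law of $O$, and the derivative of each letter $Y\in\mathcal B$ is $RY-YR$. Differentiate $\mathbb E\operatorname{Tr}(RY_1\cdots Y_k)$ at $t=0$ and sum over $i<j$, using
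$$\sum_{i<j}\operatorname{Tr}(RYRY')=\operatorname{Tr}(P_sY^\top P_sY')-\operatorname{Tr}(P_sY)\operatorname{Tr}(P_sY').$$
This gives
$$\Big|\sum_{j=1}^k(-1)^j\,\mathbb E\big[\langle Y_1\cdots Y_j\rangle_s\langle Y_{j+1}\cdots Y_k\rangle_s\big]\Big|\le C_k/N.$$
The terms with $j<k$ tend to zero by induction, so the last one does too. Letting $k$ and $1/\varepsilon$ grow slowly with $N$ defines $\Omega_N$. ∎

From now on $O\in\Omega_N$, and we pass to subsequences freely. A sequence of matrices $E$ is *negligible* if $\|E\|$ is bounded and $\|E\|_F^2=o(N)$.

Let $F\in\mathcal A$ and $G\in\mathcal B$ be bounded, real symmetric and centered, with index converging to $r$. Let $X=GF-E$ with $E$ negligible. For each fixed $k\ge1$, Lemma 1 gives
$$N^{-1}\operatorname{Tr}X^k\to0,\qquad N^{-1}\|X^k\|_F^2=[\mathbf 1,(B_GB_F)^k\mathbf 1]+o(1). \tag{8}$$
To obtain the second formula, start in the middle of $(GF)^k(FG)^k$. Repeatedly write $YtY$ as $B_Yt$ plus a centered matrix. Each centered remainder gives a multiple of a word.

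Let $\nu$ be a limit of the measures that give mass $1/N$ to each eigenvalue of $X$. Schur's inequality $\sum_i|\lambda_i(X)|^{2k}\le\|X^k\|_F^2$ and (8) imply
$$\operatorname{supp}\nu\subset\{|\lambda|\le\sqrt r\},\qquad\int\lambda^k\,d\nu=0\quad(k\ge1). \tag{9}$$

## Appendix B. A determinant inequality

**Lemma 2.** For every $L$ there is $c_0>0$ with the following property. Given $L',\varepsilon>0$, there is $\eta>0$ such that, for large $N$ and $O\in\Omega_N$,
$$N^{-1}\log|\det(I-GF+E)|\le-c_0(r-1)_+^3+\varepsilon. \tag{10}$$
This holds for all real symmetric centered $F\in\mathcal A$, $G\in\mathcal B$ with $-I\preceq F,G\preceq LI$, and all complex $E$ with $\|E\|\le L'$ and $\|E\|_F^2\le\eta N$. It also holds when $F,G$ are padded with two zero rows and columns.

*Proof.* By contradiction, it suffices to prove the bound with error $o(1)$ along sequences with negligible $E$. Padding does not affect the argument if the outer factors in (15) are padded with the identity.

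With $X$ and $\nu$ as above, put
$$u_N(w)=N^{-1}\log|\det(I-wX)|,\qquad u(w)=\int\log|1-w\lambda|\,d\nu(\lambda).$$
The function $u$ is subharmonic, and $u_N\to u$ in $L^1_{\rm loc}$. Moreover,
$$\limsup_Nu_N(1)\le u(1)=\limsup_{w\uparrow1}u(w). \tag{11}$$
The inequality follows from upper semicontinuity of $\log|1-\lambda|$. The equality holds for every function subharmonic near $1$, because a segment is non-thin at its endpoint [23, Thm. 3.8.3].

*Step 1: $r\le1$.* By (9), $u=0$ in the open unit disc. Now (11) gives the claim.

*Step 2: $I+F,\ I+G\succeq bI$ for a fixed $b>0$.* We factor out a determinant and leave a new pair whose index is at most one.

For $Y\in\{F,G\}$ and $\omega\in[0,\infty)^2$, define
$$R_Y=\big((I+Y)^{-1}+\omega\big)^{-1},\qquad \chi_Y=\langle R_Y\rangle,$$
$$e_Y(\omega)=\chi_Y^{-1}-1-\omega,\qquad Y_\omega=\chi_Y^{-1/2}R_Y\chi_Y^{-1/2}-I.$$
The matrix $Y_\omega$ is centered and symmetric, and it lies in the same algebra as $Y$. Differentiating the inverse gives
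$$De_Y(\omega)=\chi_Y^{-1}B_{Y_\omega}\chi_Y. \tag{12}$$

With $\kappa=(1+\omega)^{-1}$, we have
$$(b^{-1}+\omega)^{-1}\preceq R_Y\preceq\kappa(I+Y+\omega)\kappa.$$
For the upper bound, use $v^\top R_Yv=\max_a\{2a^\top v-a^\top(I+Y)^{-1}a-a^\top\omega a\}$. Split $v=\kappa v+\omega\kappa v$ and maximize the two parts separately. Taking block averages gives $0\le e_Y\le b^{-1}$.

Put $\omega'=e_F(\omega)$, $D=I+F$ and $W=I+G$, and define
$$N\psi(\omega)=\log\det(I+\omega D)+\log\det(I+\omega'W)-\log\det(I+\omega+\omega').$$
Below, quantities with subscript $F$ are evaluated at $\omega$, and those with subscript $G$ at $\omega'$. Let $\alpha=B_{F_\omega}$, which is diagonal. Since $\chi_F^{-1}=1+\omega+\omega'$, the partial derivative at fixed $\omega'$ vanishes. Hence
$$D\psi(\omega)\,t=[\alpha t,\chi_G-\chi_F]=\big[\alpha t,\ \chi_F\chi_G\,(\omega-e_G(\omega'))\big]. \tag{13}$$

Call $\omega$ *balanced* if $\omega=e_G(\omega')$, which is equivalent to $\chi_F=\chi_G=:\chi$. At a balanced point, let $r_\omega$ be the index of $(F_\omega,G_{\omega'})$. Let $v\ge0$ be a unit Perron vector of $B_{G_{\omega'}}\alpha$. By (12) and (13), the second derivative in the direction $t=\chi^{-1}v$ is
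$$D^2\psi(\omega)(t,t)=(1-r_\omega)[\alpha v,v]. \tag{14}$$
If $r_\omega>1$, then $\alpha v\ne0$, so (14) is negative.

We claim that $\psi$ has a balanced minimizer on $[0,\infty)^2$. If $F$ is not zero on block $s$, then $\alpha_s>0$ for every $\omega$, and $\partial_s\psi$ has the sign of $\omega_s-e_{G,s}(\omega')$. This is nonpositive at $\omega_s=0$ and positive for $\omega_s>b^{-1}$. If $F$ is zero on block $s$, neither $\omega'$ nor $\psi$ depends on $\omega_s$. A minimizer therefore exists. It satisfies the balance equation in blocks of the first kind, and we may impose that equation in the others.

At this minimizer, $\omega,\omega'\le b^{-1}$. The direction $t\ge0$ is feasible, so (14) gives $r_\omega\le1$. We also have the exact identity
$$I-GF=(I+W\omega')\,\chi^{1/2}\,(I-G_{\omega'}F_\omega)\,\chi^{1/2}\,(I+\omega D). \tag{15}$$
Indeed, the three middle factors multiply to $R_F+R_G-R_G(1+\omega+\omega')R_F$. Since $(I+W\omega')R_G=W$ and $R_F(I+\omega D)=D$, the whole product is $D+W-WD=I-GF$.

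The factors surrounding $I-G_{\omega'}F_\omega$ have bounded inverses, so they transform $E$ into another negligible matrix. The product of their determinants is $e^{N\psi(\omega)}$. Step 1 now gives
$$N^{-1}\log|\det(I-GF+E)|\le\min\psi+o(1).$$

The origin is balanced, with $\psi(0)=0$ and index $r$. Near the origin, the third derivatives of $\psi$ are bounded in terms of $L$ and $\delta$ alone, because $R_Y=(I+Y)(I+\omega(I+Y))^{-1}$. If $r>1$, the relation $rv=B_G\alpha v$ gives $[\alpha v,v]\ge c$. Thus (14) yields
$$\psi(tv)\le-c(r-1)t^2+Ct^3$$
for small $t\ge0$. Taking $t$ to be a small multiple of $r-1$ gives $\min\psi\le-c_0(r-1)^3$, with $c_0$ independent of $b$. This proves the lemma under the restriction of Step 2, with $\eta$ allowed to depend on $b$.

*Step 3: the general case.* Fix $w\in(0,1)$. The pair $(\sqrt wF,\sqrt wG)$ satisfies the restriction of Step 2 and has index $w^2r$. For complex $w'$,
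$$I-w'X=I-wGF+\{(w-w')GF+w'E\}.$$
Step 2 therefore gives $u\le-c_0(w^2r-1)_+^3+\varepsilon$ almost everywhere in a small disc about $w$. By the sub-mean-value inequality, the bound holds at $w$. Let $\varepsilon\downarrow0$, then $w\uparrow1$, and apply (11). ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

We prove Theorem 1 on $\Omega_N$ by contradiction along sequences of $L$-regular states. We may assume that the indices converge to $r$. Conjugation by $\chi_2^{1/2}$ turns $DT$ into $GF$ plus a bounded matrix of bounded rank. Part (a) then follows from (9).

*Part (b).* Suppose that only $o(N)$ eigenvalues lie within $\varepsilon$ of $\sqrt r$. Then the function $u$ of Appendix B is harmonic near $w_*=r^{-1/2}<1$. By (9), it vanishes on $|w|<w_*$, and so it vanishes near $w_*$.

Now take a real $w\in(w_*,1)$ close to $w_*$. The pair $(\sqrt wF,\sqrt wG)$ has limiting index $w^2r>1$. By Lemma 2, $u_N\le-c<0$ on a fixed disc about $w$ for large $N$. This contradicts $u_N\to u$ in $L^1_{\rm loc}$.

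*Part (c).* Let $\tau_1(w),\tau_2(w)$ be the diagonal matrices of transfer functions for the two sets of messages. Put
$$X(w)=w\,\tau_1(w)\,DT_{\rm G}\,\tau_2(w)\,DT_{\rm F}.$$
Let $J$ be the Jacobian of filtered VAMP, including its stored past values. Eliminating those values shows that $\det(I-wJ)$ equals $\det(I-X(w))$ times a product of filter denominators. The zeros of $\det(I-X(w))$ in the unit disc are therefore the reciprocals of the unstable eigenvalues of $J$, with multiplicity.

The functions $\tilde u_N=N^{-1}\log|\det(I-X(w))|$ are subharmonic and uniformly bounded above on the unit disc. Multiplying a centered matrix by a block scalar leaves it centered. Thus Lemma 1 and the series
$$\log\det(I-X(w))=-\sum_{k\ge1}\operatorname{Tr}X(w)^k/k$$
give $\tilde u_N\to0$ near $w=0$.

A sequence of subharmonic functions that is bounded above, and does not tend locally uniformly to $-\infty$, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function [24, Thm. 4.1.9]. Call the limit $\tilde u$. The zero-counting measures, divided by $N$, converge to $\Delta\tilde u/2\pi$.

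If (c) fails for every $c$, we may choose the sequence so that this measure is zero. Then $\tilde u$ is harmonic in the disc, and hence identically zero. However, $X(1)=DT$ and $\|X(w)-X(1)\|\le C|w-1|$. Lemma 2 gives $\tilde u\le-c<0$ almost everywhere in the part of the disc near $1$. This is a contradiction. ∎

*Proof of Corollary 1.* We follow the argument used for saddle avoidance in [25]. Apply Theorem 1(b) with a smaller $\varepsilon$. At every fixed point in question, $DT$ has an eigenvalue with real part greater than one. The map $T_a=(1-a)\mathrm{id}+aT$ therefore has a nontrivial unstable subspace there for all $a\in(0,1]$.

Choose a norm adapted to this subspace and its invariant complement. In a small closed ball about the fixed point, a difference of two orbits whose unstable component dominates keeps this property and grows geometrically. Each translate of the unstable subspace thus contains at most one point whose orbit stays in the ball. These points form a closed null set. The interiors of countably many such balls cover the fixed points in question.

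For each $\sigma$, $\det DT_a(\sigma)$ is a nonzero polynomial in $a$. By Fubini's theorem, for almost every $a$ it is nonzero for almost every $\sigma$. For such $a$, preimages of null sets under $T_a$ are null. Every orbit converging to one of these fixed points starts in a countable union of iterated preimages of the null sets above. ∎

## Appendix D. Proof of Theorem 2

Call $\varphi(\ell,\xi)$ a *test function* if $\mathbb E_\xi e^{\varphi(\ell,\xi)}\le1$ for each label, where $\xi$ is standard Gaussian, and
$$|\varphi(\ell,\xi)-\varphi(\ell,\xi')|\le C(1+|\ell|+|\xi|+|\xi'|)\,|\xi-\xi'|.$$
We prove that for each fixed test function, almost surely, along every sequence defining a limit point,
$$\limsup_N\pi_N(\varphi)\le\mathcal I(\rho)-c_0(r-1)_+^3. \tag{16}$$
The constant comes from Lemma 2. It is locally uniform in $\theta$, since $\|F\|$ and $\|G\|$ are locally bounded. We may assume $|\rho_s|<1$, as otherwise the right side is infinite.

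### A. Upper bound on a volume

Condition on all the labels. The two blocks of $O^\top$ remain independent. Each maps $w_{0s}$ to a prescribed vector and is a uniform isometry between the orthogonal complements.

Fix rational parameters $(\theta,\rho)$ with $\theta$ admissible, a rational level $l$, and small rational $\varepsilon,\eta>0$. Let $\Sigma_s$ be the covariance matrix with variances $\hat\chi_{1s},\hat\chi_{2s}$ and correlation $\rho_s$. For $(h,k)\in\mathbb R^{2n}$, define
$$\mathcal R_\theta(h,k)=\big(O^\top\mathcal F_\theta(h)-k,\ \mathcal G_\theta(k)-O^\top h\big),$$
$$\xi=\big(\hat\chi_1^{-1/2}(h-\hat m_1w_0),\ \hat\chi_2^{-1/2}(k-\hat m_2O^\top w_0)\big).$$
Let $\mathcal S$ be the set of pairs satisfying the following conditions.

1. $\|\mathcal R_\theta(h,k)\|^2\le2n(1+\varepsilon)\eta^2$.
2. For each $s$, the components of $h_s$ and $\mathcal F_\theta(h)_s$ orthogonal to $w_{0s}$ have Gram matrix $n_s\Sigma'_s$, where $(1-\varepsilon)\Sigma_s\preceq\Sigma'_s\preceq(1+\varepsilon)\Sigma_s$.
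3. $\|\xi\|^2\le2n(1+\varepsilon)$ and $\sum_{\rm sites}\varphi(\ell,\xi)\ge lN$.

Given the labels, only condition 1 is random. Under the standard Gaussian law for $\xi$, condition 3 has probability at most $e^{-lN}$. On that set the Gaussian density is at least $(2\pi)^{-n}e^{-n(1+\varepsilon)}$. The pairs satisfying condition 3 thus have volume at most
$$(2\pi e)^n\prod_s(\hat\chi_{1s}\hat\chi_{2s})^{n_s/2}\,e^{-lN+\varepsilon n}. \tag{17}$$

Fix a pair satisfying condition 2. After rotation, its two projected vectors in block $s$ have the law of
$$Z_s(Z_s^\top Z_s)^{-1/2}(n_s\Sigma'_s)^{1/2},$$
where $Z_s$ is a standard Gaussian matrix with two columns and $n_s-1$ rows ($n_s$ rows if $w_{0s}=0$). This frame is independent of $Z_s^\top Z_s$.

With probability at least $1/2$, both matrices $Z_s^\top Z_s/n_s$ are within $N^{-1/4}$ of the identity. On that event, $Z_s\Sigma_s'^{1/2}$ is within $o(\sqrt N)$ of the rotated pair. Its joint density over the two blocks is then at most $\prod_s\det(2\pi e\Sigma'_s)^{-n_s/2}e^{o(N)}$. Multiply this by the volume of the projected ball in condition 1, enlarged by $o(\sqrt N)$. The probability of condition 1 is at most
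$$\eta^{2n}\prod_s(\det\Sigma_s)^{-n_s/2}\,e^{C\varepsilon N+o(N)}. \tag{18}$$

Combining (17) and (18) bounds the conditional mean of $\operatorname{vol}\mathcal S$. Markov's inequality and the Borel–Cantelli lemma show that, almost surely, for every rational choice and all large $N$,
$$\operatorname{vol}\mathcal S\le(2\pi e\eta^2)^n\exp\{N(\mathcal I(\rho)-l+C\varepsilon)\}. \tag{19}$$
Here $C$ depends only on $\delta$.

### B. Lower bound near an approximate fixed point

Take a sequence defining a limit point, and a rational $l<\limsup\pi_N(\varphi)$. Pass to a subsequence attaining the upper limit. Put $(h,k)=(h_1,O^\top h_2)$, and let $\theta_N$ be the actual parameters. By (5), $\|\mathcal R_{\theta_N}(h,k)\|=o(\sqrt N)$.

The derivative of the residual at this point is
$$H=\begin{pmatrix}O^\top F&-I\\-O^\top&O^\top\chi_2^{-1/2}G\chi_2^{1/2}O\end{pmatrix}+o(1),$$
where the error is in operator norm. For small $b>0$, let $H_b$ be obtained by raising all singular values of $H$ that are below $b$ to $b$. Then
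$$\|H_b-H\|\le b,\qquad\|H_b^{-1}\|\le b^{-1},\qquad\|HH_b^{-1}\|\le1.$$
Taking the Schur complement of the upper right block gives
$$|\det H_b|\le e^{CbN}|\det(I-GF+E)|,\qquad\|E\|\le Cb.$$
Almost surely $O\in\Omega_N$ for large $N$. By Lemma 2, we can choose $b$ so that
$$\log|\det H_b|\le N\{-c_0(r-1)_+^3+\varepsilon\}. \tag{20}$$

Let $\gamma$ be standard Gaussian in $\mathbb R^{2n}$, and put $a=H_b^{-1}\gamma$. With probability at least $1/2$,
$$\big|\|\gamma\|^2-2n\big|\le N^{3/4},\qquad\sum_ia_i^4\le Cb^{-4}N. \tag{21}$$
Choose rational $(\theta',\rho')$ within $\eta^2$ of $(\theta,\rho)$. On the event (21), the bounds on $g''$ and $\partial_{\hat Q}g$ give
$$\|\mathcal R_{\theta'}((h,k)+\eta a)\|\le\eta\|\gamma\|+C\eta^2b^{-2}\sqrt N+o(\sqrt N).$$
The normalized quantities in conditions 2 and 3 change by at most $C\eta/b+o(1)$. For sufficiently small rational $\eta$, the point $(h,k)+\eta a$ therefore lies in the set $\mathcal S$ with parameters $(\theta',\rho',l,\varepsilon,\eta)$.

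On (21), the density of this random point is at most $|\det H_b|(2\pi e\eta^2)^{-n}e^{o(N)}$. With (20), this gives
$$\operatorname{vol}\mathcal S\ge(2\pi e\eta^2)^n\exp\{N(c_0(r-1)_+^3-\varepsilon)-o(N)\}. \tag{22}$$
Compare (19) with (22). Let $\eta\downarrow0$, then $\varepsilon\downarrow0$, and finally $l\uparrow\limsup\pi_N(\varphi)$. This proves (16).

### C. The relative entropy

For measures of equal mass,
$$\mathrm{KL}(\pi\|\pi_{\rm G})=\sup_f\{\pi(f)-\pi_{\rm G}(e^f-1)\}.$$
The supremum may be taken over a fixed countable family of smooth, compactly supported functions. Apply (16) to $\varphi=f-\log\mathbb E_\xi e^f$ for each of them. Since $\pi$ and $\pi_{\rm G}$ have the same label marginal and $\log t\le t-1$, we obtain (6). ∎

## Appendix E. Proof of Theorem 3

Along (5), the vector of outputs is $\xi_2$ at the coordinate sites. At the spectral sites it is $O^\top\xi_1$, up to an error of norm $o(\sqrt N)$. Together with the centering of $F$ and $G$, this has two consequences on each family of sites. The empirical averages in (7) tend to zero, and the average of $\xi_sv_s$ tends to $\rho_s$.

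*Part (a).* If $\rho=0$, then (6) gives $\pi=\pi_{\rm G}$ and $r\le1$.

Conversely, suppose $\pi=\pi_{\rm G}$. The second moments of $\pi_N$ converge to those of $\pi_{\rm G}$, by the normalization of the fields and the assumption on the labels. Averages of continuous functions of quadratic growth therefore converge, so $\theta$ is an RS solution. Gaussian integration by parts identifies the average of $\xi_sv_s$ with that of $\partial v_s/\partial\xi_s$. Hence $\rho_s=0$.

*Part (c).* The entries of $B_F$ and $B_G$ are integrals of bounded continuous functions, so $r$ is a continuous function of $(\theta,\pi)$. As $(\theta,\rho)\to(\bar\theta,0)$, inequality (6) and Pinsker's inequality force $\pi\to\pi_{\rm G}$. Then $r\to r(\bar\theta)>1$, which contradicts $c(r-1)_+^3\le\mathcal I(\rho)\to0$.

*Part (b).* At each site put $\mathsf S_s=\xi_sv_s-\partial_sv_s$, where $\partial_s=\partial/\partial\xi_s$. For $t,t'\in\mathbb R^2$, let $f=\sum_st_s\mathsf S_s$ at the coordinate sites and $f=\sum_st'_s\mathsf S_s$ at the spectral sites. With the outputs defined at the limiting $\theta$, we have
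$$\pi_N(f)\to[t+t',\rho].$$

Under Gaussian fields, $f$ has mean zero given the label. Two integrations by parts give
$$\mathbb E_\xi\Big(\sum_st_s\mathsf S_s\Big)^2=\sum_st_s^2\,\mathbb E_\xi v_s^2+\sum_{s,s'}t_st_{s'}\,\mathbb E_\xi[\partial_sv_{s'}\,\partial_{s'}v_s].$$
Evaluate $B_F$ and $B_G$ at $(\bar\theta,\pi_{\rm G})$, and there put $\kappa=(\hat\chi_2/\hat\chi_1)^{1/2}$ and $b=\kappa^{-2}B_F$. The RS conditions show that, at $\bar\theta$,
$$\pi_{\rm G}(f^2)=\mathcal V(t,t'):=[t,(1+b)t]+[t',t']+[\kappa t',B_G\kappa t'].$$

Split $v(\ell,\xi)$ into $v(\ell,0)$ and the remainder. This writes $\mathsf S_s$ as a centered Gaussian variable of variance at most $C(1+|\ell|^2)$, plus a centered variable bounded by $C(1+|\xi|^2)$. For small $t,t'$, the Cauchy–Schwarz inequality gives
$$0\le\log\mathbb E_\xi e^f\le C(|t|^2+|t'|^2)(1+|\ell|^2).$$
By dominated convergence, as $(\theta,t,t')\to(\bar\theta,0,0)$,
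$$\pi_{\rm G}(\log\mathbb E_\xi e^f)=\tfrac12\mathcal V(t,t')+o(|t|^2+|t'|^2).$$

Apply (16) to $f-\log\mathbb E_\xi e^f$ for all rational parameters near $(\bar\theta,0,0)$. A change $\Delta\theta$ changes $\mathsf S_s$ by at most $C|\Delta\theta|(1+|\ell|^2+|\xi|^2)$, so the conclusion extends to real parameters. Every limit point near $(\bar\theta,0)$ thus satisfies
$$[t+t',\rho]-\tfrac12\mathcal V(t,t')-\tfrac12[\rho,\rho]\le o(|t|^2+|t'|^2)+C|\rho|^4. \tag{23}$$

Choose $t=(1+b)^{-1}\rho$ and $t'=bt+\varepsilon\rho$, and put $a=b^{1/2}t$. At $\varepsilon=0$, the left side of (23) equals
$$\tfrac12\big[a,(I-B_F^{1/2}B_GB_F^{1/2})a\big]\ge\tfrac12(1-r(\bar\theta))[a,a].$$
The terms containing $\varepsilon$ are at least
$$\varepsilon[\rho,\rho]-C\varepsilon|a||\rho|-C\varepsilon^2|\rho|^2.$$
Since $r(\bar\theta)<1$, a small fixed $\varepsilon>0$ makes the left side of (23) at least $\varepsilon[\rho,\rho]/2$. The right side is $o(|\rho|^2)$ as $(\theta,\rho)\to(\bar\theta,0)$. In a sufficiently small deterministic neighborhood, this forces $\rho=0$. ∎
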